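# A Critical Market Share for Future-Block Auctions in a Two-Builder Model of Proof-of-Stake Ethereum

Claude

*Autonomous unpublished manuscript*

## Abstract

Ethereum selects its proposers in advance, so a block builder can contract with them before their slots. Mao, Zhang, Bojja Venkatakrishnan and Lin proved that such a builder has an equilibrium in which it holds more than half of the private order flow. They left the optimal policy open. We study their market, which has two builders, exponential transaction values, a fixed fee rate $r$ on ordinary blocks, and a rival that never contracts ahead. We allow general unsubsidized reservation policies that delay transactions by up to $c$ slots, and we assume $r\le 1/2$. We find an optimal policy and prove that the sustainable shares form exactly an interval $[x^*,1)$ with $x^*<1/(c+2)$. A builder starting above $x^*$ can take the whole market. A builder starting below $x^*$ loses all its flow under every policy that proposers accept. For a fixed level of public fees, $1/x^*=c+1+\ln(1/r)+o(1)$ as $r\to0$, uniformly in $c$. For small $r$, one setting of the original Flashback builder reaches a stable share of $1-\Theta(r\ln(1/r))$ from almost the smallest starting share possible with $c=1$.

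## 1 Introduction

The order of transactions in a block is worth money [2], and Ethereum leaves that order to specialized builders. Builders compete largely on the transactions that users send them privately. Users prefer builders that have been successful, so success and private order flow reinforce each other [3, 4].

Mao et al. [1] observed that proof-of-stake gives builders another tool. Their Flashback builder reserves valuable private transactions for the next proposer, who promises in return to publish its block. Their main result [1, Theorem 3] concerns a builder that charges nothing for reserved transactions and uses a sufficiently large reservation threshold. It states that the market then has a fixed point at which this builder's share exceeds $1/2$.

That theorem does not say how large the share can be, or whether the market moves toward it. In fact, the fixed point located by its proof is repelling, and it tends to $1/2$ as the threshold grows (§5.1). Mao et al. also leave open the optimal policy and the value of contracting more than one slot ahead.

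We answer these questions in the market of [1, §5]. It has two builders, exponentially distributed values, and a fixed rate $r$ that builders retain on ordinary blocks. We take $r\le1/2$. Only one builder contracts ahead. It may use any policy that looks at most $c$ slots ahead, pays for each commitment out of the block concerned, and acts before seeing the current round's rival and public transactions. Our contributions are:

- **Optimal policy.** At every share, one of two simple kinds of policy maximizes the builder's reward (Theorem 3).
- **All sustainable shares.** These are exactly the shares $x\ge x^*$, where $x^*$ is the unique zero of an explicit function. From above $x^*$ the builder can reach any of them, or a monopoly. From below $x^*$ its share tends to zero (Theorem 5).
- **The size of the critical share.** We always have $x^*<1/(c+2)$. For fixed public fees, $1/x^*=c+1+\ln(1/r)+o(1)$ as $r\to0$ (Theorem 5).
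- **A stable equilibrium for Flashback itself.** For small $r$, a single choice of its two parameters carries it from a share of $1/(\ln(1/r)+2-\varepsilon)$ to a stable share near $1$. No one-slot policy can do this with $2+\varepsilon$ in place of $2-\varepsilon$ (Theorem 6).

## 2 Background

**Proof-of-stake.** Ethereum produces one block per slot and groups 32 slots into an epoch. The proposers of an epoch, also called validators, are determined by the time it starts.

**Proposer-builder separation.** Builders assemble candidate blocks, and the validator publishes the one that pays it most. Public transactions are available to every builder. A private transaction is available only to the builder that received it.

## 3 Model

### 3.1 System Model

We write $x,y,m,r$ for the parameters $\mu_1,\mu_2,\mu_3,r_2$ of [1]. Throughout, $0<r\le1/2$, $m>0$, and the lookahead $c\ge1$ is an integer.

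**User model.** In round $t=0,1,\dots$ the *primary* builder receives private transactions of value $X[t]$ and the *secondary* builder receives private transactions of value $X'[t]$. Public transactions have value $Y[t]$. All these variables are independent and exponential, with respective means $x$, $y=1-x$ and $m$. We call $x\in(0,1)$ the *share*.

**Builder model.** The secondary builder offers a block containing $X'[t]$ and $Y[t]$ in round $t$. The primary builder acts on $X[t]$, the past and its own randomness, but not on $X'[t]$ or $Y[t]$. It takes two actions in round $t$.

1. It may offer contracts to any of the validators $t+1,\dots,t+c$. We set $R[t']=1$ if validator $t'$ signs and $R[t']=0$ otherwise.
2. It divides $X[t]$ among its block for round $t$ and the blocks of later validators who have signed. Any remainder expires.

Let $W[t]$ be the private value in the primary builder's block for round $t$. That block also contains $Y[t]$. As in [1, §5], blocks have no size limit.

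**Reward model.** If $R[t]=0$, the more valuable block is published. Its builder keeps a fraction $r$ of its value and the validator gets the rest.

If $R[t]=1$, the primary block is published. The validator gets $P[t]+(1-r)Y[t]$ and the builder gets $W[t]-P[t]+rY[t]$. The payment $P[t]$ is set by the policy, subject to $0\le P[t]\le W[t]$. The upper bound rules out subsidies.

**Proposer model.** A validator either *follows*, by signing when asked, or *defaults*, by never signing. Let $S_1$ and $S_2$ be the long-run average expected rewards of the primary and secondary builders when all validators follow. A policy is *admissible* if these averages exist and no validator raises its expected reward by defaulting alone. This is the incentive condition of [1], with ties allowed.

**Score function.** Users divide their flow in proportion to $S_1$ and $S_2$. To study stability we iterate this rule. In step $n$ the builder chooses a policy that is admissible at share $x_n$, and then
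$$x_{n+1}=\frac{S_1}{S_1+S_2}.$$
The share stays put if $S_1+S_2=0$, and the shares $0$ and $1$ are absorbing. Define the *growth* of a policy as $G=S_1/x-S_2/y$. Whenever $S_1+S_2>0$,
$$x_{n+1}-x_n=\frac{x_n(1-x_n)\,G}{S_1+S_2},\qquad S_1+S_2\le 1+m. \tag{1}$$
The equation $G=0$ is the fixed point equation of [1].

**The Flashback builder.** The builder of [1], with rate $r_1$ and threshold $\rho$, is a policy with $c=1$. When $X[t]>\rho$ it signs validator $t+1$ and reserves $X[t]$ for it. It always puts $Z[t]=X[t]\mathbf 1_{X[t]\le\rho}$ in its current block. It pays $P[t]=(1-r_1)X[t-1]+(1-r)Z[t]$.

### 3.2 Problem statement

Call a share *sustainable* if some admissible policy has $G=0$ at that share. The primary builder's objective in [1] is to outscore its rival, so a sustainable share above $1/2$ is an equilibrium in the sense of that paper. We want to know which shares are sustainable, from where they can be reached, and which policy is best.

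## 4 Builder Design

A validator who signs gives up the secondary builder's private transactions. Their expected worth to it is
$$b=(1-r)y.$$
Our builder pools several rounds of private flow into one block and pays $b$ on average for the slot.

### 4.1 Private transaction bidding

**Threshold policy.** The policy has a parameter $\rho$ and runs in cycles. Suppose a cycle starts in round $t$. If $X[t]\le\rho$, the builder puts $X[t]$ in its current block and the cycle ends. Otherwise it signs validator $t+c$ and puts all of $X[t],\dots,X[t+c]$ in that validator's block. The cycle then ends with round $t+c$.

**Schedule policy.** The policy has a frequency $f\in[1/(c+1),1]$. Independently of the transactions, the builder draws a stationary renewal set of integers whose gaps lie in $\{1,\dots,c+1\}$ and have mean $1/f$. A cycle consists of the rounds after one point of the set, up to and including the next. For each point $t\ge c$, the builder signs validator $t$ in round $t-c$ and puts the flow of the cycle ending at $t$ in its block.

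Under both policies, if validator $t$ refuses to sign, the builder sets $W[t]=0$. Remark 7 describes what survives without this response.

### 4.2 Threshold and rate

Let $w$ be the mean private value of a reserved block. It equals $\rho+(c+1)x$ for the threshold policy and $x/f$ for the schedule policy. The builder pays $P[t]=(1-r_1)W[t]$ with $r_1=1-b/w$. The idea of setting the rate from the validator's expected alternative comes from [1, §4.2].

To keep $r_1\ge0$, we allow only
$$\rho\ge\rho_0:=\max\{0,\;b-(c+1)x\},\qquad \frac1{c+1}\le f\le\min\Big\{1,\frac xb\Big\}.$$

## 5 Analysis

### 5.1 Validator and Builder Rewards

**Lemma 1.** *Every admissible policy satisfies $\mathbf E[(P[t]-b)R[t]]\ge0$ for all $t$. Conversely, this inequality deters validator $t$ from defaulting if the builder sets $W[t]=0$ after a refusal. With $b+(1-r)x^2$ in place of $b$, it deters defaulting whatever the builder does after a refusal.*

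(Proof in Appendix A)

So the policies of §4 are admissible. To state their growth, put
$$k=\frac yx,\qquad \alpha=\frac{1-r}{r},\qquad \nu=\frac my,$$
$$H(x,u)=\alpha(u+c+1-k)+(u+2y)e^{-u/k}+\nu\big(ke^{-u/k}-c\big)-(1-2x)e^{u}. \tag{2}$$

**Proposition 2.** *The threshold policy with $\rho=ux$ has*
$$G=\frac{r\,H(x,u)}{c+e^u}. \tag{3}$$
*The schedule policy has $S_1=x-fb+frm$ and $S_2=(1-f)r(y+m)$, and hence*
$$G=x+\Big(\frac fx-1\Big)\big(r(x+\nu)-b\big). \tag{4}$$
*For the Flashback builder with $r_1=0$, as $\rho\to\infty$, we have $G\to r(2x-1)$ and $\partial G/\partial x\to2r$ uniformly on compact subsets of $(0,1)$.*

(Proof in Appendix B)

The last statement identifies the fixed point in [1, Theorem 3]. That proof fixes a share above $1/2$, takes $\rho$ large, and finds a root between this share and $1/2$. By Proposition 2, the root tends to $1/2$ and $\partial G/\partial x>0$ there. By (1), the update rule has slope greater than $1$ at the root, so nearby shares move away from it.

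### 5.2 Equilibrium Analysis

We first show that the policies of §4 cannot be beaten.

**Theorem 3.** *Let $x\in(0,1)$, $\gamma\in[0,1]$ and $d=rm+\gamma r(y+m)$. The maximum of $S_1-\gamma S_2$ over all admissible policies is attained by:*

- *(a) some threshold policy, if $d\le b$;*
- *(b) the threshold policy with $\rho=\rho_0$, if $d>b$ and $\rho_0>0$;*
- *(c) the schedule policy with $f=\min\{1,x/b\}$, if $d>b$ and $\rho_0=0$.*

(Proof in Appendix C)

Taking $\gamma=0$ maximizes the builder's reward at a given share. For $x\le1/2$, taking $\gamma=x/y$ maximizes its growth.

For $0<x\le1/(c+1)$, let
$$\psi(x)=\sup_{u\ge u_0}\frac{r\,H(x,u)}{c+e^u},\qquad u_0=\frac{\rho_0}{x}=\max\{0,\,(1-r)k-c-1\}.$$
This is the best growth available from threshold policies.

**Lemma 4.** *The function $\psi$ is continuous and has exactly one zero $x^*$. It is negative below $x^*$ and positive above, and $x^*<1/(c+2)$. Where $\psi\ge0$, the supremum is attained. For $x\le x^*$, every admissible policy has $G\le\psi(x)$.*

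(Proof in Appendix D)

We can now state the main result.

**Theorem 5.** *Consider the model of §3 with $0<r\le1/2$, $m>0$ and $c\ge1$.*

1. *A share $x\in(0,1)$ is sustainable if and only if $x\ge x^*$.*
2. *From any $x_0\in(x^*,1)$, admissible policies can reach any target in $[x^*,1]$ in finitely many steps and stay there.*
3. *From any $x_0<x^*$, every sequence of admissible policies gives $x_n\to0$.*
4. *Let $\bar x=1/(c+1+\max\{1,\ln\alpha\})$. Then $x^*<\bar x$. If the denominator below is positive, then also*
$$\frac1{x^*}\le c+1+\frac{r+\ln(1/r)-\ln(1-2\bar x)}{1-r-rm/(1-\bar x)}. \tag{5}$$
*In particular, for fixed $m$ and uniformly in $c$,*
$$\frac1{x^*}=c+1+\ln\frac1r+O\Big(\frac1{\ln(1/r)}\Big)\qquad\text{as } r\to0 .$$

(Proof in Appendix E)

The terms of the last formula have simple sources. Pooling puts $c+1$ rounds of flow into each reserved block. The logarithm arises because the rival keeps only a fraction $r$ of its flow. The primary builder can match that margin using only rare large arrivals, and an arrival exceeds $\ln(1/r)$ times its mean with probability $r$.

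Theorem 5 lets the builder adapt its policy to its share. For $c=1$ and small $r$, the unmodified Flashback builder does almost as well with fixed parameters.

**Theorem 6.** *Fix $m>0$ and $\varepsilon\in(0,1)$, and let*
$$a=\frac1{\ln(1/r)+2-\varepsilon},\qquad \rho=1-2a,\qquad r_1=a-re^{\varepsilon}.$$
*For all sufficiently small $r$ we have $r<r_1<1$, and the Flashback builder with these parameters has the following properties.*

1. *At every share in $[a,1)$, validators strictly prefer following to defaulting.*
2. *The equation $G=0$ has exactly one solution $\hat x$ in $[a,1)$, and $1-\hat x=\Theta(r\ln(1/r))$.*
3. *The solution $\hat x$ is stable, and $x_n\to\hat x$ from every $x_0\in[a,1)$.*

*In contrast, if $c=1$ and $x_0\le 1/(\ln(1/r)+2+\varepsilon)$, every sequence of admissible policies gives $x_n\to0$.*

(Proof in Appendix F)

**Remark 7.** Withholding flow from a validator who refuses is not needed for a takeover. Suppose the builder pays $b+(1-r)x^2$ per contract on average, which suffices by Lemma 1.

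- If $c\le k\le c+\ln\alpha$, take $u=k-c$. Since $ke^{-u/k}\ge k-u$, (2) gives $H>2x\alpha$. The extra payment lowers $H$ by only $x\alpha$.
- If $k<c$, take the schedule policy with $f=x$. Its growth is then $x-(1-r)x^2>0$.

In both cases $w=1$, so the payment needs no subsidy. By (1), the share tends to $1$ from every $x_0\ge1/(c+1+\ln\alpha)$.

## 6 Evaluation

We evaluate the bounds of Theorem 5(4), rounded outward. We take $r=0.02$, the rate in the experiments of [1], and $m=9$, so that private transactions carry a tenth of all value.

| Lookahead $c$ | Lower bound on $x^*$ | Upper bound on $x^*$ |
|---|---|---|
| 1 | 0.129 | 0.170 |
| 10 | 0.061 | 0.068 |
| 31 | 0.0270 | 0.0279 |

A builder that bids all its flow in the current round has $G=r(2x-1)$, so its tipping point is $1/2$. One slot of lookahead lowers this to below 17%. The other rows presume that private transactions keep their value for $c$ slots, which is unrealistic for time-sensitive flow.

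## 7 Related work

### 7.1 Future-block auctions

The closest work is [1], from which we take the market, the reservation contract and the fixed point equation. We know of no later improvement of its theorem. Pai and Resnick [6] show that selling proposal rights in advance favors the builder that is strongest ex ante. In our setting only one builder contracts ahead, and it can prevail while much weaker than its rival. Öz et al. [7] study resale after an ahead-of-time auction, and Jensen et al. [8] study value extracted across consecutive blocks.

### 7.2 Private transactions

Gupta, Pai and Resnick [3] analyze how private order flow concentrates the builder market, and Zhang et al. [5] give a recent empirical account. Wang et al. [4] prove that shares converge to $0$ or $1$ in a feedback model of same-slot auctions, with $1/2$ as the unstable point. Theorem 5 locates the corresponding point in the market of [1] when one builder uses future slots optimally.

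### 7.3 Exclusive contracts and covering problems

Rasmusen, Ramseyer and Wiley [9] showed that contracts which each buyer willingly signs can together exclude a rival. The same effect is at work here. Our proof of Theorem 3 uses a standard Lagrangian relaxation. The covering problem that results is a stochastic relative of the Bahncard and parking permit problems [10, 11].

## 8 Conclusion

In the two-builder market studied here, a single critical share separates takeover from extinction for a builder that contracts with future proposers. For small $r$ it is close to $1/(c+1+\ln(1/r))$. Each validator is willing to sign given what the others do, but this does not imply that validators benefit as a group. Markets in which both builders contract ahead, or in which builders choose the rate $r$, remain open.

## References

1. Y. Mao, M. Zhang, S. Bojja Venkatakrishnan and Z. Lin. Flashback: Enhancing proposer-builder design with future-block auctions in proof-of-stake Ethereum. arXiv:2405.09465, 2024.
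2. P. Daian et al. Flash Boys 2.0: Frontrunning in decentralized exchanges, miner extractable value, and consensus instability. *IEEE Symposium on Security and Privacy*, 2020.
3. T. Gupta, M. Pai and M. Resnick. The centralizing effects of private order flow on proposer-builder separation. arXiv:2305.19150, 2023.
4. S. Wang et al. Private order flows and builder bidding dynamics: The road to monopoly in Ethereum's block building market. arXiv:2410.12352, 2024.
5. A. Zhang, Y. Liu, R. Zhang, Y. Shan and Y. Wu. Order flow exclusivity and value extraction mechanisms: An analysis of Ethereum builder centralization. arXiv:2605.04471, 2026.
6. M. Pai and M. Resnick. Centralization in attester-proposer separation. arXiv:2408.03116, 2024.
7. B. Öz, A. Mamageishvili, C. Schlegel and A. Taslimi. Just-in-time resale in an ahead-of-time auction for faster execution. arXiv:2603.20175, 2026.
8. J. R. Jensen, V. von Wachter and O. Ross. Multi-block MEV. arXiv:2303.04430, 2023.
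9. E. Rasmusen, J. M. Ramseyer and J. Wiley. Naked exclusion. *American Economic Review* 81, 1991.
10. R. Fleischer. On the Bahncard problem. *Theoretical Computer Science* 268, 2001.
11. A. Meyerson. The parking permit problem. *FOCS*, 2005.

## Appendix A. Proof of Lemma 1

Compare the run in which validator $t$ follows with the run in which it defaults, using the same randomness. The two runs agree until validator $t$ first receives an offer. If it receives none, its rewards in the two runs are equal.

The event that it receives an offer is $\{R[t]=1\}$ in the first run. This event is decided before round $t$, so it is independent of $(X[t],X'[t],Y[t])$. On this event, following yields $P[t]+(1-r)Y[t]$. Defaulting yields an amount between
$$(1-r)(X'[t]+Y[t])\quad\text{and}\quad(1-r)\big(\max\{X[t],X'[t]\}+Y[t]\big),$$
and it yields the lower amount if $W[t]=0$. Since $\mathbf E X'[t]=y$ and $\mathbf E\max\{X[t],X'[t]\}=1-xy=y+x^2$, all three claims follow by taking expectations. ∎

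## Appendix B. Proof of Proposition 2

Let $u=\rho/x$, $p=e^{-u}$ and $q=e^{-\rho/(xy)}=pe^{-u/k}$. Given $X=z$, we have $\Pr(X'<z)=1-e^{-z/y}$ and $\mathbf E[X'+Y;\,X'>z]=(z+y+m)e^{-z/y}$. Integrate over $z\in[0,\rho]$ against the density $e^{-z/x}/x$, using $1/x+1/y=1/(xy)$:
$$
\begin{aligned}
I_1&:=\mathbf E[X+Y;\ X'<X\le\rho]=x+m-(\rho+x+m)p-y\big[xy+m-(\rho+xy+m)q\big],\\
I_2&:=\mathbf E[X'+Y;\ X\le\rho,\ X<X']=y\big[xy+y+m-(\rho+xy+y+m)q\big].
\end{aligned}
$$
Collecting terms gives
$$\frac{I_1}{x}-\frac{I_2}{y}=2x-1-\Big(u+1+\frac mx\Big)p+\Big(u+2y+\frac mx\Big)q. \tag{6}$$

**Threshold policy.** The cycles are i.i.d. with mean length $1+cp$. In a cycle with a contract, the secondary builder wins the first $c$ rounds. The renewal-reward theorem gives
$$S_1=\frac{p\,(\rho+(c+1)x-b+rm)+rI_1}{1+cp},\qquad S_2=\frac{r\,\big(cp(y+m)+I_2\big)}{1+cp}.$$
By (6) and $m/x=\nu k$,
$$(1+cp)G=p\big[(1-r)(u+c+1-k)-rc\nu\big]+r(u+2y+\nu k)q-r(1-2x)=rpH(x,u).$$
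This is (3).

**Schedule policy.** Apart from boundedly many initial rounds, all of the primary builder's flow is published. It wins a fraction $f$ of the rounds and pays $b$ on average in each. The secondary builder wins the rest. This gives $S_1$ and $S_2$. The growth is affine in $f$, equals $x$ at $f=x$, and has slope $(r(x+\nu)-b)/x$. This is (4).

**Flashback builder.** Conditioning on $R[t]$ gives the rewards computed in [1], in the form
$$S_1=r_1A+rB,\qquad S_2=rC, \tag{7}$$
where
$$A=(\rho+x)p,\qquad B=p(x+m-A)+(1-p)I_1,\qquad C=(1-p)\big(p(y+m)+I_2\big).$$
As $\rho\to\infty$, every term containing $p$ or $q$ tends to zero together with its $x$-derivative, uniformly on compact subsets of $(0,1)$. The last claim now follows from (6). ∎

## Appendix C. Proof of Theorem 3

Let $V_1[t]$ and $V_2[t]$ be the builders' rewards in round $t$, and put
$$J[t]=V_1[t]-\gamma V_2[t]+\gamma r(X'[t]+Y[t]).$$
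The long-run mean of $J[t]$ is $\bar J=S_1-\gamma S_2+\gamma r(y+m)$, so it suffices to maximize $\bar J$.

**Step 1: one round.** The pair $(R[t],W[t])$ is independent of $(X'[t],Y[t])$. Given $R[t]=0$ and $W[t]=z$, the mean of $J[t]$ is therefore
$$h(z)=r\,\mathbf E\big[z+m+\gamma(X'+m);\ X'<z\big].$$
With $s=z/y$, we have $h(0)=0$ and
$$h'(z)=r(1-e^{-s})+r(1+\gamma)(s+m/y)e^{-s}>0 .$$

Fix $\lambda\ge\max\{1,d/b\}$, and put $\kappa=\lambda b-d\ge0$ and $\phi(z)=\lambda z-h(z)$. We have $r(1+\gamma)m\le d\le\lambda(1-r)y$. Together with $\gamma\le1$ and $r\le1/2$, this gives
$$\frac{h'(z)}\lambda\le r(1-e^{-s})+2rse^{-s}+(1-r)e^{-s}=(1-2r)e^{-s}+r+2rse^{-s}\le1-r\Big(1-\frac2e\Big).$$
So $\phi$ increases strictly from $0$ to $\infty$.

For rounds with a contract, $P[t]\le W[t]$ and Lemma 1 give
$$\mathbf E\big[J[t]R[t]\big]=\mathbf E\big[(W[t]-P[t]+d)R[t]\big]\le\mathbf E\big[(\lambda W[t]-\lambda P[t]+d)R[t]\big]\le\mathbf E\big[(\lambda W[t]-\kappa)R[t]\big]. \tag{8}$$

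**Step 2: an upper bound.** For $\rho\ge0$ define
$$\theta=\mathbf E\,\phi(\min\{X,\rho\}),\qquad \Gamma(\lambda,\rho)=\kappa-\phi(\rho)-c\theta .$$
We claim that if $\Gamma(\lambda,\rho)=0$, then every admissible policy has
$$\bar J\le\lambda x-\theta. \tag{9}$$

Call round $t$ *uncovered* if none of the validators $t,\dots,t+c$ has signed by the end of that round. In an uncovered round, $X[t]$ can only go into the current block, so it contributes at most $h(X[t])=\lambda X[t]-\phi(X[t])$. In any other round it contributes at most $\lambda X[t]$ however it is divided, by (8) and $h(z)\le\lambda z$.

Let $N[t]$ be the number of contracts signed in round $t$. Since $\sum_{t<n}R[t]\ge\sum_{t<n}N[t]-c$,
$$\sum_{t<n}\mathbf EJ[t]\le n\lambda x+c\kappa-\mathbf E\sum_{t<n}\Big(\kappa N[t]+\phi(X[t])\mathbf 1_{t\text{ uncovered}}\Big).$$

We redistribute the last sum among the rounds. An uncovered round is charged $\phi(X[t])$. Each contract costs $\kappa=\phi(\rho)+c\theta$. We charge $\phi(\rho)$ to the round in which it is signed and $\theta$ to each of the next $c$ rounds, dropping charges to rounds $n$ and later.

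If a contract was signed in one of the rounds $t-c,\dots,t-1$, then round $t$ is charged at least $\theta$. The opposite event is independent of $X[t]$. On that event, either a contract is signed in round $t$ or the round is uncovered. The charge is then at least $\min\{\phi(\rho),\phi(X[t])\}$, whose mean is $\theta$. Every round thus has expected charge at least $\theta$, which proves (9).

**Step 3: equality.** Suppose that $\Gamma(\lambda,\rho)=0$ and $\rho\ge\rho_0$, and let $w=\rho+(c+1)x$. Suppose also that $\lambda=1$ or $w=b$. Then $w-b+d=\lambda w-\kappa$. With $p=e^{-\rho/x}$, the expected sum of $J$ over a cycle of the threshold policy is
$$
\begin{aligned}
\mathbf E[h(X);X\le\rho]+p(\lambda w-\kappa)
&=\lambda\big(\mathbf E[X;X\le\rho]+pw\big)-\big(\mathbf E[\phi(X);X\le\rho]+p\kappa\big)\\
&=(1+cp)(\lambda x-\theta).
\end{aligned}
$$
The mean cycle length is $1+cp$, so this policy attains (9) and is optimal.

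**Step 4: cases (a) and (b).** First suppose that $d\le b$ and $\Gamma(1,\rho_0)\ge0$. The function $\Gamma(1,\cdot)$ is continuous and tends to $-\infty$, so it vanishes at some $\rho\ge\rho_0$. Step 3 applies with $\lambda=1$.

In the rest of case (a), and in case (b), put $\lambda_0=\max\{1,d/b\}$. Then $\rho_0>0$ and $\Gamma(\lambda_0,\rho_0)<0$. In case (a) this holds because $\Gamma(1,\rho_0)<0\le b-d=\Gamma(1,0)$. In case (b) it holds because $\kappa=0$ at $\lambda_0$.

The function $\Gamma(\cdot,\rho_0)$ is affine, with slope
$$b-\rho_0-c\,\mathbf E\min\{X,\rho_0\}\ge(c+1)x-cx>0 .$$
It therefore vanishes at some $\lambda>\lambda_0$. Step 3 applies with $\rho=\rho_0$, for which $w=b$.

**Step 5: case (c).** Here $x/b\ge1/(c+1)$, so the stated schedule policy is allowed. It has $\bar J=x+f(d-b)$.

If $x\le b$, this equals $xd/b$, which is the bound (9) for $\lambda=d/b$ and $\rho=0$.

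If $x>b$, it equals $x+d-b$. Since $\mathbf E[X';X'<z]\le y\Pr(X'<z)$,
$$h(z)\le rz+d(1-e^{-s})\le rz+bs+(d-b)=z+d-b .$$
With the equality in (8) and Lemma 1, this shows that $\mathbf EJ[t]\le\mathbf EW[t]+d-b$ for every admissible policy. Hence $\bar J\le x+d-b$. ∎

## Appendix D. Proof of Lemma 4

Here $x\le1/(c+1)$, so $k\ge c$ and $\gamma:=x/y\le1$. For this $\gamma$ we have $S_1-\gamma S_2=xG$ and $d=r(x+\nu)$.

**Continuity.** As $u\to\infty$, the ratio (3) tends to $-r(1-2x)$, locally uniformly in $x$. Writing $u=u_0+v$ expresses $\psi$ as the maximum of a jointly continuous function over the compact set $v\in[0,\infty]$. So $\psi$ is continuous, and it is attained at a finite $u$ whenever $\psi(x)>-r(1-2x)$.

**Comparison with all policies.** The threshold policy with $\rho=0$ has the same rewards as the schedule policy with $f=1/(c+1)\ge x$. By (4),
$$d>b\ \text{ and }\ \rho_0=0\quad\Longrightarrow\quad\psi(x)\ge x>0. \tag{10}$$
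So if $\psi(x)\le0$, we are in case (a) or (b) of Theorem 3, and every admissible policy has $G\le\psi(x)$.

**Signs at the ends.** For $c\le k\le c+1$ we have $u_0=0$ and
$$H(x,0)=\alpha(c+1-k)+1+\nu(k-c)>0.$$
Hence $\psi>0$ on $[1/(c+2),1/(c+1)]$.

Every allowed $u$ satisfies $k\le2(u+c+1)$. So $H\le K(u+1)-(1-2x)e^u$, where $K$ depends only on $r,m,c$. As $x\to0$ we have $u_0\to\infty$, and therefore $\psi(x)<0$ for small $x$.

It follows that $\psi$ has a zero in $(0,1/(c+2))$. It also follows that $\psi(x)>-r(1-2x)$ wherever $\psi(x)\ge0$, so the supremum is attained there. The lemma now reduces to the following claim.

**Claim.** *If $x'<x''\le1/(c+2)$ and $\psi(x')\ge0$, then $\psi(x'')>0$.*

We use $k\ge c+1$ as the variable, so that $x=1/(1+k)$, $dx/dk=-x^2$ and $d\nu/dk=-\nu x/k$. Put $s=u/k$ and note that $u+s=s/x$. Differentiating (2) at fixed $u$ gives
$$\partial_kH=-\alpha+\nu\Big[(y+s)e^{-s}+\frac{cx}k\Big]-e^{-s}\Big[2x^2\big(e^{s/x}-1\big)-2xs-s^2\Big].$$
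The second bracket is nonnegative, because $e^v-1\ge v+v^2/2$ for $v\ge0$. For the first bracket, $y+s=1+(s-x)\le e^{s-x}$ gives
$$(y+s)e^{-s}\le e^{-x}\le1-x+\frac{x^2}2,\qquad\text{while}\qquad\frac{cx}k\le x-\frac xk\le x-x^2 .$$
The first bracket is therefore less than $1$, and
$$\partial_kH<\nu-\alpha. \tag{11}$$

Since $\nu$ increases with $x$, we may split $[x',x'']$ at the point where $\nu=\alpha$, if there is one, and treat the pieces in turn. This leaves two cases.

*Case 1: $\nu\le\alpha$ on $[x',x'']$.* Choose an allowed $u$ with $H(x',u)\ge0$. It remains allowed as $x$ increases, since $u_0$ does not increase. By (11), $H(x'',u)>H(x',u)\ge0$.

*Case 2: $\nu\ge\alpha$ on $[x',x'']$.* Then $d>r\alpha>b$ throughout. If $\rho_0=0$ at $x''$, the claim follows from (10).

Otherwise $\rho_0>0$ on the whole interval. By Theorem 3(b), $\psi$ has the sign of $H$ at $u=u_0=(1-r)k-c-1$. At this $u$,
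$$\partial_uH-H=\alpha(1+rk)-(1+s+u)e^{-s}-\nu\big(e^{-s}+ke^{-s}-c\big).$$
Since $ke^{-s}-c\ge k-u-c=1+rk$, the right side is less than $(\alpha-\nu)(1+rk)$. Along the curve $u=u_0$, (11) then gives
$$e^{u}\frac{d}{dk}\big(e^{-u}H\big)=\partial_kH+(1-r)(\partial_uH-H)<(\nu-\alpha)\,r\,\big(1-(1-r)k\big)\le0,$$
where the last step uses $(1-r)k>c+1$. So $e^{-u_0}H(x,u_0)$ increases strictly with $x$, and $\psi(x'')>0$. ∎

## Appendix E. Proof of Theorem 5

We begin with two observations.

**Positive growth.** For $x^*<x\le1/(c+1)$, Lemma 4 provides a threshold policy with $G=\psi(x)>0$. For $x>1/(c+1)$, the schedule policy with $f=x$ has $G=x$. Let $T(x)$ be the next share under this choice of policy. By (1) and the continuity of $\psi$, the difference $T(x)-x$ has a positive lower bound on each compact subset of $(x^*,1)$.

**Slowing down.** Keep the cycles of either policy, but play each one independently with probability $\eta$. In the other cycles the builder makes no offer and lets its flow expire. A contract still pays $b$ on average, so the policy remains admissible. The rewards become
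$$\eta S_1\qquad\text{and}\qquad\eta S_2+(1-\eta)r(y+m).$$
As $\eta$ ranges over $[0,1]$, the next share takes every value in $[0,T(x)]$.

**Part 1.** A share $x>x^*$ is sustainable by slowing down. The share $x^*$ is sustained by the threshold policy that attains $\psi(x^*)=0$. For $x<x^*$, Lemma 4 gives $G<0$ for every admissible policy.

**Part 2.** Let the target be $z\in[x^*,1)$. Apply $T$ until $T(x_n)\ge z$, which takes finitely many steps. Then slow down so that $x_{n+1}=z$, and stay there by Part 1. For the target $1$, first move to $3/4$. At that share the schedule policy with $f=1$ is allowed, and it gives $S_2=0<S_1$.

**Part 3.** While $0<x_n<x^*$, Lemma 4 and (1) give
$$x_{n+1}-x_n\le\frac{x_n(1-x_n)\psi(x_n)}{1+m}<0 .$$
So the sequence converges. A positive limit is impossible, because $\psi$ is continuous and negative on $(0,x^*)$.

**Part 4.** Lemma 4 gives $x^*<1/(c+2)$. At $k=c+\ln\alpha$ the value $u=\ln\alpha$ is allowed, and $ke^{-u/k}\ge k-u=c$. Hence $H>\alpha-(1-2x)\alpha>0$ there. This proves $x^*<\bar x$.

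At $x=x^*$ there is a $u\ge0$ with $H=0$. Put $\Delta=k-c=1/x^*-c-1>0$. Using $e^{-u/k}\le1$, $2y\le2$ and $\alpha+1=1/r$ in (2),
$$0\le\frac{u+1}r-(1-2x^*)e^u+1-(\alpha-\nu)\Delta .$$
The maximum of the first two terms over all real $u$ is $\frac1r\ln\frac1{r(1-2x^*)}$. Therefore
$$(1-r-r\nu)\Delta\le r+\ln(1/r)-\ln(1-2x^*).$$
Since $x^*<\bar x\le1/3$, this gives (5).

Finally, $\bar x=O(1/\ln(1/r))$ uniformly in $c$, and $\ln\alpha=\ln(1/r)+O(r)$. The two bounds on $1/x^*$ then give the asymptotic formula. ∎

## Appendix F. Proof of Theorem 6

As $r\to0$ we have $a\to0$ and $r/a\to0$, so $r_1/a\to1$. We take $r$ small enough that $0.6\le\rho\le1$ and $\max\{r,2rm\}<r_1<1$. Write $p=e^{-\rho/x}$, and note that $p=re^\varepsilon$ at $x=a$.

**Incentives.** A validator's expected gain from following rather than defaulting is
$$p\Big[(1-r_1)(\rho+x)-(1-r)\,\mathbf E(X'-Z)^+\Big],\qquad Z=X\mathbf 1_{X\le\rho}.$$
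We have $\mathbf E(X'-Z)^+\le\mathbf E(X'-X)^++py=y(y+p)$. At $x=a$, the choice of parameters gives $(1-r_1)(\rho+x)=y(y+p)$.

The left side of this equality increases with $x$. The right side decreases, because
$$\frac{dp}{dx}=\frac1\rho\Big(\frac\rho x\Big)^2e^{-\rho/x}\le\frac4{e^2\rho}<1 .$$
Since $1-r<1$, the gain is strictly positive on $[a,1)$.

**Shares in $[a,1/2]$.** Let $\omega$ be the probability that the primary block is published in a round $t\ge1$. Since $\Pr(X'<X)=x$,
$$\omega\ge p+(1-p)(x-p)\ge x-px .$$
Also $S_1\ge r_1(\rho+x)p+rm\omega$ and $S_2\le ry+rm(1-\omega)$. Hence
$$G\ge r_1\Big(1+\frac\rho x\Big)p-r+\frac{rm(\omega-x)}{xy}\ge(r_1-2rm)\Big(1+\frac\rho x\Big)e^{-\rho/x}-r .$$
The function $(1+v)e^{-v}$ decreases for $v\ge0$, so the right side is smallest at $x=a$. There it equals
$$r\Big[\frac{r_1-2rm}{a}(1-a)e^\varepsilon-1\Big],$$
which is positive for small $r$. So $[a,1/2]$ contains no fixed point. By (1), every orbit starting in this interval exceeds $1/2$ after finitely many steps.

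**Shares in $[1/2,1]$.** Extend $A,B,C$ in (7) to $x=1$ by setting $q=0$ there. They are polynomials in $x,\rho,p,q$. The functions $p$ and $q$ have $x$-derivatives bounded uniformly for $x\in[1/2,1]$ and $\rho\in[0.6,1]$. So $A,B,C$ are nonnegative, bounded and Lipschitz in $x$, with constants that depend only on $m$. Moreover,
$$A\ge e^{-2},\qquad C\ge mp(1-p),\qquad e^{-2}\le p\le e^{-0.6}.$$

Put $\delta=r/r_1=(1+o(1))\,r\ln(1/r)$. The update map $F=S_1/(S_1+S_2)$ satisfies
$$1-F(x)=\frac{\delta C}{A+\delta(B+C)} .$$
This quantity is $\Theta(\delta)$ uniformly on $[1/2,1]$, and its Lipschitz constant is $O(\delta)$. For small $r$, then, $F$ is a contraction of $[1/2,1]$ into $[1/2,1)$. Its unique fixed point $\hat x$ is stable, attracts the whole interval, and satisfies $1-\hat x=\Theta(\delta)$. Since $S_2>0$ at every share, no orbit reaches the absorbing share $1$. Together with the previous step, this proves properties 2 and 3.

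**The converse.** By Theorem 5(4) with $c=1$, we have $1/x^*<\ln(1/r)+2+\varepsilon$ for small $r$. The last statement follows from Theorem 5(3). ∎
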